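\documentclass[11pt]{article}
\usepackage[left=1in,top=1in,right=1in,bottom=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs,array,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{A Complexity Dichotomy for Local Models of Mistakes in Two-Player Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the complexity of computing equilibria of two-player zero-sum
extensive-form games with perfect recall when the players make mistakes
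according to local \emph{response rules}. A rule maps the conditional action
values at an information set to action probabilities. We assume only that it
is efficiently computable and, in a quantitative sense, continuous almost
everywhere. Fix a finite set of rules. If each selects the best point of a
fixed convex set, or each selects the worst, then a $\delta$-equilibrium can
be computed in time polynomial in the game size and $\log(1/\delta)$. In
\emph{every} other case the problem is PPAD-complete, already for
inverse-polynomial $\delta$. Unless PPAD is tractable, the convex restriction
behind the recent algorithm for extensive-form proper equilibria is therefore
the only tractable mechanism in this class, up to reversing payoffs. A rule
that depends only on the ranking of the actions is on the tractable side
exactly when it comes from a submodular or supermodular set function. Every
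nonconstant rule that is continuous everywhere is hard at some constant
accuracy. For symmetric binary quantal response rules, hardness persists as
the noise vanishes.
\end{abstract}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.50\textwidth}>{\raggedright\arraybackslash}p{0.17\textwidth}>{\raggedright\arraybackslash}p{0.26\textwidth}@{}}
\toprule
\textbf{Response at each information set} & \textbf{Complexity} & \textbf{Result}\\
\midrule
Best response subject to minimum probabilities & Polynomial & Farina and Gatti (2017)~\cite{FG17}\\
Weights $1,\eps,\eps^2,\ldots$ in order of value & Polynomial & Ganzfried (2026)~\cite{Gan26}\\
Best point, or worst point, of a fixed convex set & Polynomial & Theorem~\ref{thm:main}(a)\\
Any nonmonotone list of weights in order of value & PPAD-complete & Corollary~\ref{cor:rank}\\
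Weights $1,\eps,\eps^2,\ldots$ times unequal priors ($\ge3$ actions) & PPAD-complete & Corollary~\ref{cor:rank}\\
Any nonconstant, everywhere continuous rule & PPAD-complete & Theorems~\ref{thm:main} and~\ref{thm:constant}\\
\textbf{Every rule outside the third row} & \textbf{PPAD-complete} & \textbf{Theorem~\ref{thm:main}(b)}\\
\bottomrule
\end{tabular}
\caption{Computing a $\delta$-equilibrium of an explicit two-player zero-sum
game with perfect recall under one fixed response rule
(Definition~\ref{def:rule}). The first two rows are special cases of the third.}
\label{tab:rules}
\end{table}

\section{Introduction}

An equilibrium refinement usually starts from a model of how players err.
Selten~\cite{Sel75} bounds the probability of every action from below,
Myerson~\cite{Mye78} makes costlier mistakes much rarer, and McKelvey and
Palfrey~\cite{MP98} let the probability of a mistake vary smoothly with its
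cost. In the agent form of a sequential game these models are local. Each
information set evaluates its actions with all other behavior fixed,
including its owner's later mistakes, and converts the values into
probabilities.

Ganzfried~\cite{Gan26} recently showed that an extensive-form proper
equilibrium of a two-player zero-sum game can be computed in polynomial time.
His perturbation plays the actions at an information set with probabilities
proportional to $1,\eps,\eps^2,\ldots$ in order of value. It is tractable
because it coincides with exact optimization over a fixed permutahedron. A
player who errs in this way is a rational player with a smaller strategy set,
and the minimax theorem still applies.

This paper asks which other models of mistakes preserve the tractability of
zero-sum games. The growing list of polynomial-time refinements might suggest
that every reasonable model does. We prove that, within a broad class of
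local rules, any model that is not optimization over a fixed convex set makes
the problem PPAD-complete. For example, with three actions, one may exchange
the weights $\eps$ and $\eps^2$, or double the weight of one designated
action before normalizing. Either change makes the perturbed zero-sum game as
hard as a general-sum game, for any fixed rational $0<\eps<1$.
Section~\ref{sec:related} reviews earlier results, and
Section~\ref{sec:example} shows on a small tree how mistakes can undo the
opposition of interests.

\paragraph{Contributions.}
We prove a dichotomy between polynomial time and PPAD-completeness for every
finite set of rules satisfying the regularity conditions of
Definition~\ref{def:rule}. No symmetry, monotonicity, or translation
invariance is assumed. The hardness proof has three parts.
(i) An envelope identity divides all rules into two classes, according to
whether the action probabilities are the gradient of the payoff they produce.
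(ii) If the identity fails, finite decision trees can approximate
\emph{every} continuous vector field on a compact set, which gives hardness
at constant accuracy.
(iii) If it holds but convexity and concavity both fail, we simulate
quadratic min-max optimization. The main difficulty in (iii) is to build an
accurate threshold whose output stays small even on unintended inputs.

\section{Complexity Results for Related Models of Mistakes}
\label{sec:related}

Table~\ref{tab:rules} compares the results. The algorithms rest on the
sequence form~\cite{KMS96}. Farina and Gatti~\cite{FG17} use it to compute
extensive-form perfect equilibria, and Farina, Kroer, and
Sandholm~\cite{FKS17} minimize regret under local constraints on behavior.
Hansen and Lund~\cite{HL21} and Zhang et al.~\cite{ZAFBS26} treat
quasi-proper and normal-form proper equilibria. Those two concepts do not
evaluate an action with the player's own later mistakes held fixed, so they
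lie outside our model.

The closest work is Ganzfried's~\cite{Gan26}. The positive half of our
theorem is his saddle-point argument, with a general convex set in place of
the permutahedron and the ellipsoid method in place of linear programming.
Our contribution is the converse.

For smooth mistakes, the logit equilibrium of the \emph{reduced normal form}
solves a convex-concave problem~\cite{LFK18}. Sokota et al.~\cite{Sok23}
prove linear convergence to it. They also observe convergence to the agent
quantal response equilibrium~\cite{MP98} in experiments, without a guarantee.
The agent version is one of the models classified here. Milec et
al.~\cite{MCLA21} prove that optimal \emph{commitment} against a logit
opponent is NP-hard in zero-sum games, which is a different problem from
finding an equilibrium. Asadi and Littman~\cite{AL17} study the misbehavior
of logit-weighted averaging in dynamic programming, an effect also visible in
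Section~\ref{sec:example}.

We reduce from two problems. One is Pure-Circuit~\cite{DFHM22}. The other is
quadratic min-max optimization, shown to be PPAD-hard by Bernasconi et
al.~\cite{BCCH26} and by Anagnostides et al.~\cite{APSY26},
following~\cite{BC26}. The idea of tracking both the value and the derivative
of a gadget appears in~\cite{FGHS24,BCCH26}.

\section{Game Model and Response Rules}
\label{sec:model}

A \emph{game} is an explicit finite two-player zero-sum game tree with
perfect recall, rational payoffs, and positive rational chance probabilities.
Its encoding length is $L$. An information set $h$ has $m_h$ ordered actions,
and a behavioral profile $b$ assigns it a vector $b_h$ in the simplex
$\Delta_{m_h}$. For completely mixed $b$, let $v_h(b)\in\R^{m_h}$ list the
owner's expected payoffs from these actions, conditional on reaching $h$,
with all other behavior given by $b$. Norms and distances are in the maximum
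norm unless marked otherwise.

Let $D\subseteq\R^m$ have a complement of measure zero, and let
$Q:D\to\Delta_m$ be continuous. The excluded set allows jumps, such as those
at payoff ties. For any $v\in\R^m$ and $\delta>0$, let $Q^\delta(v)$ be the
set of probability vectors within distance $\delta$ of the closed convex hull
of $\{Q(w):w\in D,\ \|w-v\|<\delta\}$. This set is convex, and for
$q'\in\Delta_m$,
\begin{equation}
 q\in Q^\delta(v),\quad \|q'-q\|\le\eta,\quad \|v'-v\|\le\eta
 \quad\Longrightarrow\quad q'\in Q^{\delta+\eta}(v').
 \label{eq:robust}
\end{equation}

\begin{definition}[Response rule]\label{def:rule}
Such a map $Q$ is a \emph{response rule} if the following hold.
\begin{itemize}
\item[(R1)] Given rational $v$ and $\delta$, a rational point of
$Q^\delta(v)$ can be computed in polynomial time.
\item[(R2)] There is $c\ge1$ such that
$\int_{[-T,T]^m}\operatorname{diam}Q^\delta(v)\,dv\le c\,T^c\delta^{1/c}$
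for all $T\ge1$ and $0<\delta\le1$.
\end{itemize}
\end{definition}

Condition (R2) holds for Lipschitz maps, such as the logit rule
$Q_a(v)\propto e^{v_a}$. It also holds for maps that are constant on the
regions of a finite hyperplane arrangement, such as those depending only on
the ranking of the actions.

\begin{definition}[Equilibrium under response rules]
Suppose each information set $h$ is labeled by a response rule $Q_h$ on
$m_h$ actions. A \emph{$\delta$-equilibrium} is a completely mixed profile
$b$ with $b_h\in Q_h^\delta(v_h(b))$ for all $h$. For a fixed finite set
$\calR$ of rules, $\Eq(\calR)$ is the problem of finding one, given a game
labeled from $\calR$ and a rational $0<\delta<1$.
\end{definition}

The \emph{mean payoff} of a rule is $\varphi(v)=v^\top Q(v)$. Call $Q$
\emph{maximizing} if
\begin{equation}
 v^\top Q(v)\ge v^\top Q(w)\qquad(v,w\in D),
 \label{eq:max}
\end{equation}
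and \emph{minimizing} if the reverse inequality always holds. Thus $Q$ is
maximizing exactly when $Q(v)$ is always a best point of one convex set,
which may be taken to be the closed convex hull $P$ of $Q(D)$.

\begin{theorem}\label{thm:main}
Let $\calR$ be a finite set of response rules.
\begin{itemize}
\item[(a)] If all its rules are maximizing, or all are minimizing, then
$\Eq(\calR)$ can be solved deterministically in time polynomial in $L$ and
$\log(1/\delta)$.
\item[(b)] Otherwise $\Eq(\calR)$ is PPAD-complete. It is PPAD-hard even for
trees of bounded depth and $\delta\ge1/\poly(L)$.
\end{itemize}
\end{theorem}

Call $Q$ \emph{conservative} if $\varphi$ extends to a Lipschitz function on
$\R^m$ that satisfies the envelope identity
\begin{equation}
 \nabla\varphi=Q\quad\text{almost everywhere}.
 \label{eq:envelope}
\end{equation}
When this fails, hardness takes a stronger form, and only one player needs
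to err.

\begin{theorem}\label{thm:constant}
Let $Q$ be a nonconservative response rule, for example any nonconstant rule
with $D=\R^m$. Let $Q'$ be any nonconstant response rule, for example best
response. There are constants $\delta,K>0$ such that finding a
$\delta$-equilibrium is PPAD-hard for games of depth at most $K$ with payoffs
in $[-K,K]$, in which player~1 always uses $Q$, and player~2 uses $Q'$ and
moves at most once.
\end{theorem}

The last theorem concerns vanishing noise. Let $F:\R\to(0,1)$ be an
increasing bijection with $F(-s)=1-F(s)$, and suppose that
$Q_F(v)=(F(v_1-v_2),F(v_2-v_1))$ is a response rule. A
\emph{quantal equilibrium at precision $\lambda$} is a profile with
$b_h=Q_F(\lambda v_h(b))$ for all $h$. For logistic $F$ these are the agent
logit equilibria, whose limits as $\lambda\to\infty$ refine sequential
equilibrium~\cite{MP98}.

\begin{theorem}\label{thm:limit}
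For every such $F$ there are constants $\delta_0,\lambda_0,K>0$ for which the
following is PPAD-hard. Given a game with two actions per information set,
depth at most $K$, and payoffs in $[-K,K]$, find a profile within $\delta_0$
of a quantal equilibrium at some precision $\lambda\ge\lambda_0$. In
particular, it is PPAD-hard to find a profile within $\delta_0/2$ of a limit
of quantal equilibria as $\lambda\to\infty$.
\end{theorem}

\section{From Convex Restrictions to Equilibria}
\label{sec:upper}

\begin{lemma}[Maximizing rules]\label{lem:max}
Let $Q$ be maximizing, $v\in\R^m$, and $\delta>0$. Every maximizer of
$v^\top p$ over $P$ lies in $Q^\delta(v)$. Every point of $Q^\delta(v)$ is
within $\delta$ of a point of $P$ that is optimal up to $2\delta$.
\end{lemma}
\begin{proof}
Let $C$ be the closed convex hull in the definition of $Q^\delta(v)$, and
suppose a maximizer $p$ lies outside $C$. The vectors $u$ with
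$u^\top p>\max_{q\in C}u^\top q$ form a nonempty open cone. Hence one of them
has $\|u\|<\delta$ and $w=v+u\in D$. Then $w^\top p>w^\top Q(w)$,
contradicting~\eqref{eq:max}. For the second claim, $Q(w)$ is optimal for
$w$, and replacing $w$ by $v$ changes the objective by at most $\delta$ on
the simplex. So every point of $C$ is optimal for $v$ up to $2\delta$.
\end{proof}

\begin{lemma}[Tractable case]\label{lem:easy}
Part (a) of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Negating the payoffs and replacing each $Q(v)$ by $Q(-v)$ turns the
minimizing case into the maximizing case. So let $Q_h$ maximize over $P_h$.
Write $\poly$ for a polynomial in $L+\log(1/\delta)$, put $\theta=\delta/4$,
and define
\[
 P_h'=(1-\theta)P_h+\theta\,\{q\in\Delta_{m_h}:q\ge\one/(2m_h)\}.
\]
Let $X_i$ be the set of sequence-form realization plans of player $i$ whose
behavior lies in $P_h'$ at every $h$. The constraint at $h$ says that the
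vector of action weights lies in the cone over $P_h'$, so $X_i$ is convex.
The payoff is bilinear on $X_1\times X_2$.

All realization weights in $X_i$ are at least $2^{-\poly}$. Hence conversion
between plans and behavior is $2^{\poly}$-Lipschitz near $X_i$. After one
action coordinate per information set is eliminated, $X_i$ contains a ball of
radius $2^{-\poly}$, whose center can be found using (R1). Backward induction
with (R1) and Lemma~\ref{lem:max} optimizes a linear function over $X_i$ to
any accuracy $2^{-\poly}$. In particular, it evaluates either player's
worst-case payoff.

For a convex body with known inner and outer balls, weak linear optimization
yields weak membership. Weak membership in turn allows weak minimization of a
convex function given by an evaluation oracle, all in oracle-polynomial
time~\cite[Chapter~4]{GLS88}. For any $\eta=2^{-\poly}$, we can therefore
compute rational plans within $\eta$ of a pair in $X_1\times X_2$ at which
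neither player can gain more than $\eta$ inside $X_i$.

Let $b$ be the behavior of that pair. Fix $h$, put $v=v_h(b)$, and write
$b_h=(1-\theta)p+\theta p'$ as in the definition of $P_h'$. Replacing $p$ by
$q\in P_h$ is feasible and gains $(1-\theta)\Pr_b(h)\,v^\top(q-p)$. Since
$\Pr_b(h)\ge2^{-\poly}$, a suitable $\eta$ ensures
$v^\top(q-p)\le\theta^2$ for all $q\in P_h$. We now use a standard
perturbation argument (compare~\cite{BR65}). Let $\hat p$ be the Euclidean
projection of $p+v$ onto $P_h$. It maximizes $(v+p-\hat p)^\top q$ over
$P_h$, and comparison with $q=p$ gives
\[
 \|p-\hat p\|_2^2\le v^\top(\hat p-p)\le\theta^2.
\]
By Lemma~\ref{lem:max}, $\hat p\in Q_h^\theta(v+p-\hat p)$. Since
$\|b_h-\hat p\|\le2\theta$, we get $b_h\in Q_h^{3\theta}(v)$
from~\eqref{eq:robust}. For small enough $\eta=2^{-\poly}$, the computed
plans are positive, and their behavior and action values are within $\theta$
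of those of $b$. They form a $\delta$-equilibrium.
\end{proof}

\begin{lemma}[Membership]\label{lem:member}
For every finite set $\calR$ of response rules, $\Eq(\calR)$ is in PPAD.
\end{lemma}
\begin{proof}
Put $\theta=\delta/4$. At each vertex of the standard triangulation of
$\R^{m_h}$ with mesh $\theta$, take the vector supplied by (R1) at accuracy
$\theta$. Let $\widehat Q_h$ be the piecewise linear interpolation. By
\eqref{eq:robust} and convexity, $\widehat Q_h(v)\in Q_h^{2\theta}(v)$.
Consider the map with components
$(1-\theta)\widehat Q_h(v_h(b))+\theta\one/m_h$ on the polytope of profiles
with $b_h\ge\theta\one/m_h$. It is computable in polynomial time and
$2^{\poly}$-Lipschitz. For such maps, finding a point that moves by at most
$\theta$ is in PPAD~\cite{EY10}. That point is a $\delta$-equilibrium
by~\eqref{eq:robust}.
\end{proof}

\section{The Envelope Identity}
\label{sec:envelope}

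Chance moves let us smooth a rule. For rational $0<r\le1$, let $\rho$ be the
probability density proportional to $\prod_a(r^2-\alpha_a^2)^4$ on
$[-r,r]^m$ and zero elsewhere. Define
\[
 \bar Q(v)=\int\rho(\alpha)Q(v+\alpha)\,d\alpha,\qquad
 \bar\varphi(v)=\int\rho(\alpha)\varphi(v+\alpha)\,d\alpha.
\]
Both functions are $C^3$, and $\bar Q$ has bounded derivatives up to that
order. As $r\to0$ they converge to $Q$ and $\varphi$ at every point of $D$.
For $N\ge2$, divide $[-r,r]^m$ into $N^m$ equal subcubes. Their centers
$\alpha_j$ and their masses $\rho_j>0$ are rational.

\begin{lemma}[Sampling]\label{lem:sample}
Fix $Q$ and $r$. If $T\ge1$, $\|v\|\le T$, and
$q_j\in Q^{1/N}(v+\alpha_j)$ for all $j$, then
\[
 \Bigl\|\sum_j\rho_jq_j-\bar Q(v)\Bigr\|
 +\Bigl|\sum_j\rho_j(v+\alpha_j)^\top q_j-\bar\varphi(v)\Bigr|
 =O\bigl(T^{c+1}N^{-1/c}\bigr).
\]
\end{lemma}
\begin{proof}
For almost every $\alpha$ in subcube $j$, both $q_j$ and $Q(v+\alpha)$ lie in
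$Q^{2/N}(v+\alpha)$. The density $\rho$ is bounded, so (R2) bounds the
$\rho$-average of their distance by $O(T^cN^{-1/c})$. This bounds the first
term. For the second, use also $\|v+\alpha\|\le2T$ and
$\|\alpha-\alpha_j\|\le1/N$.
\end{proof}

\begin{lemma}[Conservative rules]\label{lem:envelope}
Let $Q$ be a response rule.
\begin{itemize}
\item[(i)] $Q$ is conservative if and only if $\nabla\bar\varphi=\bar Q$ for
every $r$.
\item[(ii)] Maximizing and minimizing rules are conservative. A conservative
rule is maximizing exactly when $\varphi$ is convex, and minimizing exactly
when $\varphi$ is concave.
\item[(iii)] If $Q$ is conservative, then $\varphi(tv)=t\varphi(v)$ for all
$t>0$. If also $D=\R^m$, then $Q$ is constant.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Smoothing~\eqref{eq:envelope} gives $\nabla\bar\varphi=\bar Q$.
Conversely, if this holds for every $r$, the functions $\bar\varphi$ are
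$1$-Lipschitz. They converge on the dense set $D$, hence locally uniformly to
a Lipschitz extension of $\varphi$. Their gradients converge boundedly to $Q$
almost everywhere. So $Q$ is the distributional gradient of the extension,
which gives~\eqref{eq:envelope}.

(ii) For a maximizing rule, $\varphi$ agrees with the support function of
$P$. That function is convex and has $Q(v)$ as a subgradient at $v$, so
\eqref{eq:envelope} holds. Conversely, let $Q$ be conservative with $\varphi$
convex. For almost every $w$,
$\varphi(v)\ge\varphi(w)+(v-w)^\top Q(w)=v^\top Q(w)$, and continuity extends
this to all $w\in D$. The minimizing case is symmetric.

(iii) We have $\varphi(v)=v^\top\nabla\varphi(v)$ almost everywhere. So for
almost every $v$, the locally Lipschitz function $t\mapsto\varphi(tv)/t$ has
derivative zero almost everywhere and is constant. Continuity gives the claim
for all $v$. If $D=\R^m$, differentiation and continuity yield $Q(tv)=Q(v)$,
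and letting $t\to0$ gives $Q(v)=Q(0)$.
\end{proof}

\subsection{A Separating Example}
\label{sec:example}

Consider a variant of the tree used in~\cite{Gan26}. Player~1 chooses
$\mathrm{Out}$ or $\mathrm{In}$. After $\mathrm{In}$, the same player chooses
between $G$, which pays $0$, and $B$, which pays an amount $s$ set by an
unobserved move of player~2.

Under the logit rule, $B$ has probability $F(s)=1/(1+e^{-s})$. Player~2 takes
this probability as given. Conditional on $\mathrm{In}$, player~2 therefore
regards an increase in $s$ as a loss at rate $F(s)$. The first agent of
player~1 values $\mathrm{In}$ at $sF(s)$, which changes at rate
$F(s)+sF'(s)$. At $s=-2$ these rates are about $0.12$ and $-0.09$. An
increase in $s$ then hurts both decision makers, although the game is
zero-sum. The envelope identity says that the two rates agree. It holds for
the weights $(1,\eps)/(1+\eps)$, because those probabilities change only at a
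tie, where the change costs nothing.

\section{A Zero-Sum Network of Decision Trees}
\label{sec:cells}

A \emph{cell} with $k$ ports is a finite one-player tree with perfect
information and chance moves. Its decision nodes are labeled by rules. Each
leaf $z$ has a rational affine payoff $a_z+c_z^\top y$, where $y\in\R^k$ is
the \emph{input}. A behavior on the cell is \emph{$\delta$-consistent at $y$}
if the distribution at each decision node lies in $Q^\delta(v)$, where $Q$ is
the node's rule and $v$ lists the expected payoffs after its actions. The
\emph{value} of the behavior is the expectation of $a_z+c_z^\top y$, and its
\emph{slope} is the expectation of $c_z$.

A \emph{weighted cell} also has a rational weight $\omega>0$. Its
\emph{output} is $\omega$ times its slope. Outputs can be added: let chance
select one of several cells in proportion to their weights, and give the
combined cell the total weight. A single leaf produces any rational constant
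output.

\begin{lemma}[Wiring]\label{lem:wire}
Assign finitely many weighted cells to each player, indexed by $i$ for
player~1 and by $j$ for player~2. Let $W_{ij}$ be rational matrices of
matching dimensions. One can construct in polynomial time a game whose
information sets are the decision nodes of the cells, with the following
property. At a completely mixed profile with outputs $o_i,o_j$, the
conditional action values in each cell are its action values at the input
\begin{equation}
 y_i=\sum_jW_{ij}o_j,\qquad y_j=-\sum_iW_{ij}^\top o_i.
 \label{eq:wire}
\end{equation}
The depth is bounded if the cells have bounded depth. The payoffs are bounded
if the weighted cells and matrices come from a fixed finite list and each
cell has boundedly many nonzero matrices.
\end{lemma}
\begin{proof}
Call $i$ and $j$ adjacent if $W_{ij}\ne0$. Let $\theta$ be the minimum of
$\omega/(1+\text{degree})$ over all cells. Put
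$\theta_i=\omega_i-\theta\deg(i)\ge\theta$, and define $\theta_j$ likewise.
Chance selects an adjacent pair, a single cell $i$, or a single cell $j$,
with probability proportional to $\theta$, $\theta_i$, or $\theta_j$,
respectively. Each player learns only which of that player's own cells, if
any, was selected, and then traverses it privately. Recall is perfect. If $z$
and $z'$ denote the leaves reached by players~1 and~2, the payoffs to
player~1 in the three cases are
\[
 \omega_i\omega_j\,c_z^\top W_{ij}c_{z'}/\theta,\qquad
 \omega_ia_z/\theta_i,\qquad -\omega_ja_{z'}/\theta_j.
\]
Given that cell $i$ was selected, it is alone with probability
$\theta_i/\omega_i$ and paired with any given neighbor with probability
$\theta/\omega_i$. These events and the opponent's play are independent of
the path through cell $i$. The expected payoff at leaf $z$ is therefore
$a_z+c_z^\top y_i$. The same computation with negated payoffs gives
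$a_{z'}+c_{z'}^\top y_j$ for player~2. The bounds follow from the
construction.
\end{proof}

\section{Hardness Without the Envelope Identity}
\label{sec:noncons}

\subsection{Realizing Every Vector Field}

\begin{lemma}[Universal cells]\label{lem:universal}
Let $Q$ be nonconservative, $Y\subset\R^k$ compact, and $g:Y\to\R^k$
continuous. For every $\gamma>0$ there are $\delta>0$ and a weighted cell
using only $Q$ whose output is within $\gamma$ of $g(y)$ whenever its
behavior is $\delta$-consistent at some $y\in Y$.
\end{lemma}
\begin{proof}
Call $g$ \emph{realizable} if the conclusion holds. The realizable fields
form a uniformly closed convex cone containing the constants. By Hornik's
theorem~\cite[Theorem~2]{Hor91}, if $\sigma:\R\to\R$ is bounded, continuous,
and nonconstant, then the functions $\sigma(w^\top y+t)$ span a dense
subspace of $C(Y)$. It therefore suffices to find one such $\sigma$ for which
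\begin{equation}
 y\longmapsto\sigma(w^\top y+t)\,u
 \label{eq:ridge}
\end{equation}
is realizable for all $w,u\in\R^k$ and $t\in\R$.

Call a pair of continuous maps $(f,g):Y\to\R\times\R^k$ \emph{attainable} if,
for each $\gamma>0$, there are a cell and $\delta>0$ such that every behavior
that is $\delta$-consistent at $y\in Y$ has value within $\gamma$ of $f(y)$
and slope within $\gamma$ of $g(y)$. Then $g$ is realizable. Uniform limits
of attainable pairs are attainable. Single leaves attain the \emph{affine
pairs} $(t+w^\top y,\,w)$.

Call $Q$ \emph{shift-invariant} if $Q(v+t\one)=Q(v)$ whenever both points lie
in $D$. In that case $Q^\delta(v+t\one)=Q^\delta(v)$ for all $v$ and $t$,
because $D\cap(D-t\one)$ is dense and $Q$ is continuous on $D$.

\emph{Adding a decision.} Let $(f_a,g_a)$ be attainable for $a=1,\ldots,m$,
and write $f=(f_1,\ldots,f_m)$. Assume that these pairs are affine or that
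$Q$ is shift-invariant. We claim that for every $r$ the pair
\begin{equation}
 \Bigl(\bar\varphi(f(y)),\ \sum_a\bar Q_a(f(y))\,g_a(y)\Bigr)
 \label{eq:node}
\end{equation}
is attainable. Let chance select $j$ with probability $\rho_j$, followed by a
decision node. Action $a$ leads to a cell attaining $(f_a,g_a)$ with error at
most $1/(2N)$, with $\alpha_{j,a}$ added to all its payoffs. The addition
does not affect consistency, since either the cell is a leaf or $Q$ is
shift-invariant. For sufficiently small $\delta\le1/(2N)$, the distribution
at node $j$ lies in $Q^{1/N}(f(y)+\alpha_j)$. Lemma~\ref{lem:sample} proves
the claim as $N\to\infty$.

\emph{Case 1: $Q$ is not shift-invariant.} For some $v$, $a$, and small $r$,
the function $\sigma(t)=\bar Q_a(v+t\one)$ is nonconstant.
Apply~\eqref{eq:node} to the affine pairs given by
$f(y)=v+(w^\top y+t)\one+\eta(u^\top y)e_a$, where $e_a$ is a unit vector.
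The resulting slope is $w+\eta\bar Q_a(f(y))u$. Subtracting $w$, dividing by
$\eta$, and letting $\eta\downarrow0$ realizes~\eqref{eq:ridge}.

\emph{Case 2: $Q$ is shift-invariant.} We first show that attainable pairs
$(f,g)$ and $(f',g')$ can be added. Take a cell for $(f,g)$ with error
$\gamma$ and tolerance $\delta$. At each leaf attach a copy of a cell for
$(f',g')$ with error $\min(\gamma,\delta/2)$ and tolerance $\delta'$, and add
the payoffs. Consider a $\min(\delta',\delta/2)$-consistent behavior. By
shift-invariance, every copy is $\delta'$-consistent, so each contributes
$f'(y)$ up to $\delta/2$. All action values in the first cell thus move by
the same amount, up to $\delta/2$. That cell is therefore
$\delta$-consistent, and the total value and slope are correct up to
$2\gamma$. Mixing a cell with a zero leaf scales its pair down. Hence the
attainable pairs form a closed convex cone.

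By Lemma~\ref{lem:envelope}(i), there are $r$ and $v$ with
$\nabla\bar\varphi(v)\ne\bar Q(v)$. Fix a port $i$ and $\beta\in\R^m$.
Apply~\eqref{eq:node} to the affine pairs given by $f(y)=v+\eta y_i\beta$,
subtract an affine pair, and divide by $\eta$. This attains
\[
 \Bigl(\frac{\bar\varphi(v+\eta y_i\beta)-\bar\varphi(v)}{\eta}
        -y_i\,\beta^\top\bar Q(v),\ \
 \beta^\top\bigl(\bar Q(v+\eta y_i\beta)-\bar Q(v)\bigr)e_i\Bigr).
\]
As $\eta\downarrow0$, it converges uniformly to
$\bigl(y_i\,\beta^\top(\nabla\bar\varphi(v)-\bar Q(v)),\,0\bigr)$. Suitable
choices of $\beta$ give $(\pm y_i,0)$. Adding affine pairs, we attain
$(t+w^\top y,\,u)$ for \emph{arbitrary} $t,w,u$.

Constant rules are conservative, so $Q$ is nonconstant. Choose $v'$,
$\beta'$, $a$, and a possibly different $r$ such that
$\sigma(t)=\bar Q_a(v'+t\beta')$ is nonconstant. Apply~\eqref{eq:node} with
$f(y)=v'+(w^\top y+t)\beta'$, with $g_a=u$, and with all other slopes zero.
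The resulting slope is~\eqref{eq:ridge}.
\end{proof}

\subsection{Constant Accuracy}

A Pure-Circuit instance has a set $V$ of nodes and a collection of NOT, NOR,
and PURIFY gates, each on distinct nodes. A solution assigns $0$, $1$, or
$\bot$ to every node. The output of a NOT or NOR gate must be $1$ if all
inputs are $0$, and must be $0$ if some input is $1$. A PURIFY gate has one
input and two outputs. At least one output must be Boolean, and both must
equal the input if it is Boolean. Finding a solution is PPAD-hard when every
node is an input of exactly one gate and an output of exactly one
gate~\cite[Corollary~2.3]{DFHM22}.

Let $\chi_{a,b}$ equal $0$ below $a$, equal $1$ above $b$, and be affine in
between. We define a $4$-Lipschitz function $f_u:\R^V\to[0,1]$ for each node
$u$. If $u$ is the output of a NOT or NOR gate, apply $1-\chi_{1/4,3/4}$ to
the largest input. For the two outputs of a PURIFY gate, apply
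$\chi_{1/4,1/2}$ and $\chi_{1/2,3/4}$ to the input. Suppose $s\in\R^V$
satisfies
\begin{equation}
 |s_u-f_u(s)|\le1/4\quad\text{whenever }f_u(s)\in\{0,1\}.
 \label{eq:circuit}
\end{equation}
Assign $0$ when $s_u\le1/4$, assign $1$ when $s_u\ge3/4$, and assign $\bot$
otherwise. This satisfies every gate. For PURIFY, note that an input of at
least $1/2$ makes the first output $1$, and an input of at most $1/2$ makes
the second output $0$.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
A nonconstant rule with $D=\R^m$ is nonconservative by
Lemma~\ref{lem:envelope}(iii). Choose $v^0,v^1$ in the domain of $Q'$ and a
rational affine function $\ell$ with $|\ell(Q'(v^t))-t|\le1/8$ for $t=0,1$.
By continuity there is $\gamma>0$ such that $|\ell-t|\le1/4$ on
$(Q')^{3\gamma}(v^t)$.

For each node $u$, player~2 gets a cell of weight one with a single decision,
whose payoff vector is its input. Its output is its distribution $b_u$. Put
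$s_u=\ell(b_u)$. For each gate, player~1 gets a cell with one block of ports
for each node of the gate. The block is wired to that node's cell by an
identity matrix, so the input lies in a product of simplices. By
Lemma~\ref{lem:universal}, choose the cell so that, up to error $\gamma$, its
output is zero in the block of an input node and
$-v^0-f_u(s)(v^1-v^0)$ in the block of an output node $u$.

Only three gate cells are needed. Their common tolerance $\delta\le\gamma$
and the bounds in Lemma~\ref{lem:wire} are therefore constants. In a
$\delta$-equilibrium, \eqref{eq:wire} places the action values at $u$ within
$2\gamma$ of $v^0+f_u(s)(v^1-v^0)$. If $f_u(s)=t\in\{0,1\}$, then
$b_u\in(Q')^{3\gamma}(v^t)$, so $|s_u-t|\le1/4$. This is~\eqref{eq:circuit}.
\end{proof}

\subsection{One Game for All Large Precisions}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\gamma=1/40$. Create a port $u$ for each circuit node and an extra
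\emph{unit port} $e$ for each gate. For each port $p$, player~2 gets a cell
of weight one with a single decision and payoffs $(y/2,-y/2)$. Its output is
$b_p-1/2$, where $b_p$ is the probability of the first action. It is wired
with coefficient one to every cell of player~1 that uses $p$. Let $X_p$ be
the total output of those cells at $p$.

Consider a quantal equilibrium at precision $\lambda$, and set
$\mu_p=\lambda(b_p-1/2)$. Since $b_p=F(-\lambda X_p)$, for
$\lambda\ge\lambda_0=\max\{12,F^{-1}(3/4)/\gamma\}$ we have
\begin{equation}
 \sgn\mu_p=-\sgn X_p,\qquad\text{and}\qquad
 |\mu_p|\le3\ \Longrightarrow\ |X_p|\le\gamma.
 \label{eq:port}
\end{equation}
The payoffs in player~1's cells will have no constant terms. These cells
therefore follow $Q_F$ exactly at the input $\mu$, whatever $\lambda$ is.
There are four kinds.

\emph{Gates.} Apply Lemma~\ref{lem:universal} to $Q_F$ on $[-3,3]^k$, with
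error $\gamma$. The target field is zero at an input node and $y_u-f_u(y)$ at
an output node $u$. Let $\delta$ be a common tolerance for the three gate
types. Replace every constant term $a_z$ by $a_zy_e$, where $e$ is the gate's
unit port. Let $H\ge1$ be an integer bounding all $|a_z|$ and all possible
outputs of the modified cells, and put $\eta=\min\{\delta/(2H),1/10\}$. If
$|\mu_e-1|\le\eta$, the behavior is $\delta$-consistent in the original cell.

\emph{Barriers.} For each output node $u$ of a gate with unit port $e$, use
two decisions with payoffs $(\Lambda(\pm y_u-2y_e),0)$. Each has weight
$\Omega/\Lambda$, where $\Omega=4H+2$. Their total output at $e$ is at most
$4\Omega$ in absolute value. Their total output at $u$ is
\[
 B_u=\Omega\bigl[F(\Lambda(\mu_u-2\mu_e))-F(\Lambda(-\mu_u-2\mu_e))\bigr],
\]
which has the sign of $\mu_u$. Choose the constant $\Lambda$ so that,
whenever $|\mu_e-1|\le1/10$, we have $|B_u|\ge\Omega/2$ for $|\mu_u|\ge3$ and
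$|B_u|\le\gamma$ for $|\mu_u|\le3/2$.

\emph{Anchors.} Fix a rational $q$ with $F(1-\eta)<q<F(1+\eta)$. At each unit
port use one decision with payoffs $((1-q)y_e,-qy_e)$, whose slope is
$F(\mu_e)-q$. Choose its weight so that its output exceeds $H+8\Omega+1$ in
absolute value whenever $|\mu_e-1|>\eta$.

\emph{Readouts.} At each node $u$ use one decision with payoffs $(y_u,0)$ and
weight $\gamma$. It plays its first action with probability $F(\mu_u)$.

The outputs at a unit port other than the anchor's total at most $H+8\Omega$
in absolute value. If $\mu_e>1+\eta$, then $X_e>0$,
contradicting~\eqref{eq:port}. If $\mu_e<1-\eta$, then $X_e<-1$. The first
part of~\eqref{eq:port} then gives $0<\mu_e<1$, contradicting the second.
Thus $|\mu_e-1|\le\eta$ at every unit port.

If $|\mu_u|\ge3$, the barrier outweighs the two gate cells and the readout at
$u$, which again contradicts the sign condition. So $|\mu_u|<3$ and
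$|X_u|\le\gamma$ at every node. All gate cells are now accurate, giving
$|\mu_u-f_u(\mu)+B_u|\le4\gamma$. This excludes $|\mu_u|>3/2$, since
$\mu_u-f_u(\mu)$ would then exceed $1/2$ in absolute value and have the sign
of $B_u$. Hence $|\mu_u-f_u(\mu)|\le5\gamma$.

Finally, $F$ is a homeomorphism. For a small constant $\delta_0$, a fixed
finite table converts a $\delta_0$-approximation of $F(\mu_u)$ into a number
$s_u$ within $\gamma$ of $\mu_u$. Then $|s_u-f_u(s)|\le10\gamma=1/4$, which
implies~\eqref{eq:circuit}. The cells come from a fixed finite list and have
bounded degree, so Lemma~\ref{lem:wire} bounds the depth and payoffs.
\end{proof}

\section{Hardness With the Envelope Identity}
\label{sec:cons}

Throughout this section $\calR$ consists of conservative rules, which are not
all maximizing and not all minimizing. A \emph{trace} of a rule is a function
\[
 \Psi(s)=\beta^\top\bar Q(v+s\beta)=\frac{d}{ds}\bar\varphi(v+s\beta)
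\]
with rational $r,v,\beta$. It is bounded, as are its first two derivatives.
By Lemma~\ref{lem:envelope}(ii), some rule in $\calR$ has a nonconvex mean
payoff, and then so does one of its smoothings. Hence there is a trace
$\Psi_-$ with $\Psi_-'(0)<0$. Likewise there is a trace $\Psi_+$, possibly of
another rule, with $\Psi_+'(0)>0$. We fix both.

\subsection{Affine Cells and Threshold Cells}

\begin{lemma}[Sums of traces]\label{lem:trace}
Fix a trace $\Psi$, and let
\begin{equation}
 G(s)=c_0+\sum_{t=1}^n w_t\sgn(\lambda_t)\,\Psi(\lambda_ts+s_t),
 \qquad w_t>0,\quad\lambda_t\ne0,
 \label{eq:sum}
\end{equation}
have rational data with $n,w_t,|\lambda_t|,|s_t|\le T$. In time polynomial in
$T$ and the length of the data, one can construct a one-port weighted cell of
bounded depth and $\delta\ge1/\poly(T)$ with the following properties. The
output is within $1/T$ of $G(s)$ under every behavior that is
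$\delta$-consistent at an input $|s|\le T$. Under an arbitrary behavior, its
absolute value is at most $|c_0|+\|\beta\|\sum_tw_t$.
\end{lemma}
\begin{proof}
For term $t$, use a cell of weight $w_t/|\lambda_t|$. Chance selects $j$ with
probability $\rho_j$, followed by a decision with payoff vector
$\alpha_j+v+(\lambda_ts+s_t)\beta$. If the distributions at these decisions
are $q_j$, the output is $w_t\sgn(\lambda_t)\sum_j\rho_j\beta^\top q_j$. Add
these cells and a leaf for $c_0$. The second property is immediate. The first
follows from Lemma~\ref{lem:sample} with $N=\poly(T)$ and $\delta=1/N$.
\end{proof}

By (R1) and Lemma~\ref{lem:sample}, a trace can be evaluated at polynomially
bounded arguments to inverse-polynomial accuracy in polynomial time.
Difference quotients do the same for its derivative. The real constants below
are replaced by such rational approximations.

Lemma~\ref{lem:trace} supplies \emph{affine cells}, which approximate any
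function $c_0+\kappa s$ with $|\kappa|\le T$ on $[-T,T]$ up to $O(1/T)$.
Indeed, for $\kappa\ne0$ choose $\Psi\in\{\Psi_+,\Psi_-\}$ with
$\kappa/\Psi'(0)>0$, and put $\lambda=T^{-4}$. Taylor's theorem gives
\[
 c_0+\frac{\kappa}{\lambda\Psi'(0)}\bigl(\Psi(\lambda s)-\Psi(0)\bigr)
 =c_0+\kappa s+O(1/T),
\]
and the left side has the form~\eqref{eq:sum}. The output of an affine cell
can be very large outside its intended range. A network of such cells might
therefore have equilibria that encode nothing. Part (i) of the next lemma
will exclude them.

\begin{lemma}[Threshold cells]\label{lem:sign}
There are constants $\tau\in\{\pm1\}$ and $C$ with the following property.
For every sufficiently small $\gamma>0$, one can construct in time
$\poly(1/\gamma)$ a one-port weighted cell of bounded depth and
$\delta\ge1/\poly(1/\gamma)$ such that its output $o$ satisfies:
\begin{itemize}
\item[(i)] $|o|\le C\log(1/\gamma)$ under every behavior;
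\item[(ii)] $|o|\le1+\gamma$ if the behavior is $\delta$-consistent at some
$|s|\le1/\gamma$;
\item[(iii)] $|o-\tau\sgn s|\le\gamma$ if, in addition, $|s|\ge\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Use the nonconstant trace $\Psi=\Psi_+$. Since $\varphi$ is Lipschitz, for
almost every $\alpha\in[-r,r]^m$,
\[
 s\,\beta^\top Q(v+\alpha+s\beta)=\varphi(v+\alpha+s\beta)+O(1)
 =\varphi(s\beta)+O(1).
\]
By homogeneity, $\Psi(s)$ tends to $\varphi(\beta)$ as $s\to+\infty$ and to
$-\varphi(-\beta)$ as $s\to-\infty$, with error $O(1/|s|)$. For a rational
$s_0$, define
\[
 \Theta(u)=\Psi(s_0+u)-\Psi(s_0-u),\qquad J=\varphi(\beta)+\varphi(-\beta).
\]
The function $\Theta$ is odd, bounded, and Lipschitz, and has the
form~\eqref{eq:sum}. Also $\Theta(u)=J+O(1/u)$ as $u\to+\infty$.

We claim that for some constant $I\ne0$ and every large integer $T$, there is
an odd function $S$ of the form~\eqref{eq:sum}, with $c_0=0$ and data bounded
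by $\poly(T)$, such that
\begin{equation}
 \sum_tw_t=O(\log T),\qquad S(s)=I+O(1/T)\quad(1/T\le s\le T).
 \label{eq:step}
\end{equation}
If $J\ne0$, take $s_0=0$, $I=J$, and $S(s)=\Theta(T^2s)$.

Suppose $J=0$. This occurs, for example, for the rule that chooses the middle
of three actions. Then $\Psi-\varphi(\beta)$ is a nonzero Lipschitz function
that decays as $O(1/|s|)$, so it lies in $L^2(\R)$. The integral
\[
 I=\int_0^\infty\Theta(u)\,\frac{du}{u}
\]
converges absolutely and depends continuously on $s_0$. It equals $-\pi$
times the Hilbert transform of $\Psi-\varphi(\beta)$ at $s_0$. The Hilbert
transform is an isometry of $L^2(\R)$, so $I\ne0$ for some rational $s_0$.
For $1/T\le s\le T$,
\[
 \int_{T^{-2}}^{T^2}\Theta(\lambda s)\,\frac{d\lambda}{\lambda}
 =\int_{s/T^2}^{sT^2}\Theta(u)\,\frac{du}{u}=I+O(1/T).
\]
The first integrand is $O(T^4)$-Lipschitz in $\lambda$. Let $S(s)$ be its
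Riemann sum with mesh $T^{-8}$. The added error is $O(T^{-2})$, and the
weights sum to $O(\log T)$. This proves~\eqref{eq:step}.

Put $\tau=\sgn I$, and divide $S$ by a rational number within $1/T$ of
$|S(1)|$. Now $S(s)=\tau\sgn s+O(1/T)$ for $1/T\le|s|\le T$, and
$|S|=O(\log T)$ everywhere. To remove any overshoot near zero, take $T=N^2$
and average:
\[
 G(s)=\frac1N\sum_{j=1}^NS\bigl(s-3j/N^2\bigr).
\]
At most one argument lies in $(-1/T,1/T)$. Hence $|G(s)|\le1+O(\log N/N)$ for
$|s|\le N$. Moreover, $G(s)=\tau\sgn s+O(1/T)$ for $4/N\le|s|\le N$. The
weights of $G$ sum to $O(\log N)$. Take $N=\lceil\gamma^{-2}\rceil$ and apply
Lemma~\ref{lem:trace}.
\end{proof}

\subsection{Simulating Min-Max Optimization}

The following problem is PPAD-hard; see~\cite[Theorem~4.1]{BCCH26} and also
\cite{APSY26}, with an affine change of variables. The input is a polynomial
$g(x,y)$ of degree two on $[-1,1]^n\times[-1,1]^n$, with coefficients bounded
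by $\poly(n)$, and an accuracy $\xi\ge1/\poly(n)$. The task is to find a
point of this box such that
\begin{equation}
 (t-x_i)\,\partial_{x_i}g(x,y)\le\xi,\qquad
 (t-y_i)\,\partial_{y_i}g(x,y)\ge-\xi
 \qquad(1\le i\le n,\ |t|\le1).
 \label{eq:kkt}
\end{equation}

\begin{lemma}[Conservative hardness]\label{lem:conshard}
Under the assumptions of this section, $\Eq(\calR)$ is PPAD-hard for trees of
bounded depth and $\delta\ge1/\poly(L)$.
\end{lemma}
\begin{proof}
Assume first that $\tau=1$. Using $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$, write
\[
 g(x,y)=x^\top Ay+\sum_kp_k(a_k^\top x)+\sum_kq_k(a_k^\top y).
\]
Here $a_k$ ranges over the vectors $e_i$ and $e_i\pm e_j$, and $p_k,q_k$ are
univariate polynomials of degree at most two. Let $M=\poly(n)$, $M\ge1$,
bound the number of terms, their coefficients, the Lipschitz constant of
$\nabla g$, and $\|\nabla g\|$ on the box. Choose a sufficiently small
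inverse-polynomial $\gamma\le\xi/(6M)$ with
$2M(1+C\log(1/\gamma))\le1/\gamma$.

Give each player $n$ threshold cells. Denote their outputs by $x$ for
player~1 and $y$ for player~2, and wire them together by $A$. For each $k$,
add two affine cells with error at most $\gamma$ on $[-1/\gamma,1/\gamma]$.
The first belongs to player~2, approximates $s\mapsto p_k'(-s)$, and is wired
to player~1's thresholds by $a_k$. The second belongs to player~1,
approximates $s\mapsto q_k'(s)$, and is wired to player~2's thresholds by
$a_k$. Apply Lemma~\ref{lem:wire}, and let $\delta$ be the least tolerance of
the cells.

Consider a $\delta$-equilibrium. The affine cells receive the inputs
$-a_k^\top x$ and $a_k^\top y$. By Lemma~\ref{lem:sign}(i), these are at most
$2C\log(1/\gamma)\le1/\gamma$ in absolute value, so all affine cells are
accurate. By~\eqref{eq:wire}, the thresholds for $x_i$ and $y_i$ then receive
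inputs within $M\gamma$ of $\partial_{x_i}g(x,y)$ and
$-\partial_{y_i}g(x,y)$, respectively. These inputs are at most
$M(1+C\log(1/\gamma))+M\gamma\le1/\gamma$ in absolute value.
Lemma~\ref{lem:sign}(ii) now gives $\|(x,y)\|\le1+\gamma$.

Clip $(x,y)$ to the box. This changes each partial derivative by at most
$M\gamma$. If a partial derivative at the clipped point is smaller than
$3M\gamma$ in absolute value, its inequality in~\eqref{eq:kkt} holds with
$6M\gamma\le\xi$. Otherwise the corresponding threshold input has the
intended sign and absolute value at least $\gamma$. By
Lemma~\ref{lem:sign}(iii), the coordinate is within $\gamma$ of its preferred
endpoint, and the inequality holds with $M\gamma$.

If $\tau=-1$, build the network for $-g$. Both the intended threshold inputs
and the threshold responses change sign, so the same argument
proves~\eqref{eq:kkt} for $g$.
\end{proof}

\section{Classification and Consequences}
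\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:easy}, and membership in PPAD is
Lemma~\ref{lem:member}. Suppose that the rules in $\calR$ are neither all
maximizing nor all minimizing. If some $Q\in\calR$ is nonconservative, then
it is nonconstant, and Theorem~\ref{thm:constant} applies with $Q'=Q$.
Otherwise Lemma~\ref{lem:conshard} applies.
\end{proof}

\paragraph{Rules That Depend Only on Rankings.}
A \emph{ranking rule} specifies a rational distribution $q^\pi$ for each
strict ordering $\pi$ of the actions, and plays it whenever the values are
ordered by $\pi$. Say that it \emph{comes from} a set function $f$ if
$\sum_{a\in S}q^\pi_a=f(S)$ whenever $\pi$ ranks $S$ above its complement.

\begin{corollary}\label{cor:rank}
For a ranking rule $Q$, the problem $\Eq(\{Q\})$ is solvable in polynomial
time if $Q$ comes from a submodular or supermodular set function. It is
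PPAD-complete otherwise.
\end{corollary}
\begin{proof}
On the region of each ordering, $\varphi$ is linear with gradient $q^\pi$.
Hence $Q$ is conservative exactly when $\varphi$ extends continuously. If it
does, evaluation at indicator vectors shows that $Q$ comes from
$f(S)=\varphi(\one_S)$. Conversely, if $Q$ comes from $f$, then $\varphi$
agrees with the Lov\'asz extension of $f$, which is continuous. That
extension is convex exactly when $f$ is submodular, and concave exactly when
$f$ is supermodular~\cite{Lov83}. Apply Lemma~\ref{lem:envelope}(ii) and
Theorem~\ref{thm:main}.
\end{proof}

If the $k$th best action always has probability $w_k$, then
$f(S)=w_1+\cdots+w_{|S|}$. The tractable case is then exactly that of a
monotone sequence $(w_k)$. Next fix a rational $0<\eps<1$ and positive
rational priors $p_a$, not all equal, on at least three actions. Play action
$a$ with probability proportional to $p_a\eps^{\operatorname{rank}(a)}$. Take
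two actions with different priors, and rank a third action first. Exchanging
the ranks of the two changes the normalizing constant, and hence the
probability of the third. This rule comes from no set function. It is
therefore nonconservative and hard at constant accuracy.

\paragraph{Scope and Limitations.}
The classification concerns fixed rules that are single-valued almost
everywhere and are available to both players. It does not cover set-valued
requirements such as $\eps$-properness, which many different rules satisfy.
Limits of vanishing mistakes are treated only for the binary rules of
Theorem~\ref{thm:limit}. Part (a) of Theorem~\ref{thm:main} gives a
high-precision approximation under a fixed rule, whereas~\cite{Gan26} also
computes an exact limit for the geometric weights. The constants in the
hardness results depend on the rules and have not been optimized. For
conservative rules we prove hardness only at inverse-polynomial accuracy, and
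constant accuracy with bounded payoffs is left open.

\end{document}
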